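\documentclass[a4paper,aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\IS}{I_{\mathrm{S}}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A Quadratic Law for the Information Capacity of Discrete Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A synapse with finitely many states must erase old memories to store new ones. For a neuron with $n$ synapses of $W$ states each, the information per synapse under the best learning rule has been thought to scale as $W/\sqrt{n}$ for large $n$. We prove that it scales as $W^{2}/\sqrt{n}$. More generally, we determine the optimum over all learning rules, up to universal constant factors, for every number of synapses, number of states and coding sparseness. There are four regimes. The linear law survives for rules whose memory trace never becomes negative, and for these we find its exact coefficient at large $W$.
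\end{abstract}
\maketitle

Long-term memories are generally attributed to changes in synaptic strength, and recordings suggest that a synapse switches among a few levels \cite{petersen,oconnor}. A network of such synapses can learn indefinitely, but each new pattern degrades those stored before it \cite{nadal,amit}. How far additional states can slow this loss has been studied in many particular models, including cascades \cite{cascade}, weights with hard or soft bounds \cite{fusiabbott,soft}, and chains of coupled internal variables \cite{benna}.

Barrett and van Rossum \cite{bvr} proposed to rank learning rules by the Shannon information that a neuron retains about all past patterns. They found two regimes. With few synapses, the information per synapse $\IS$ is of order one. With many synapses, their numerical optimization gave a band diagonal rule and
\begin{equation}
\IS=\frac{W-1}{2e\sqrt{spqn}}\,. \label{eq:old}
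\end{equation}
Here $n$ is the number of synapses, $W$ the number of states, $p=1-q$ the sparseness, and $s\approx6.02$ the signal-to-noise ratio (SNR) worth half a bit. Optimality was not proved, and for sparse coding with $W>2$ the formula is a fit. The closest later result is due to Lahiri and Ganguli \cite{lg}. For two-valued weights, $W$ internal states and Poisson arrival of patterns, they proved that the signed area under the memory curve is at most of order $W\sqrt n$. By optimizing over sums of decaying exponentials they obtained a memory lifetime of the same order, which is quoted as a general limit \cite{review}.

A bound on the signed area says little about a trace that oscillates. Here we show that, in the model of Ref.~\cite{bvr}, oscillating traces improve on Eq.~(\ref{eq:old}) by a factor of order $W$, and that no rule does better. We obtain matching upper and lower bounds for all $n$, $W$ and $p$.

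The model is as follows. At each time step the neuron learns one pattern of $n$ independent inputs. An input is high, $x=q$, with probability $p\le\frac12$, and otherwise low, $x=-p$. State $j$ of a synapse has weight $w_j=j-(W+1)/2$, and we write $w_{\max}=(W-1)/2$. A learning rule is a pair of $W\times W$ Markov matrices, applied after high and low inputs respectively. We use their row-stochastic forms $P^{+}$ and $P^{-}$, which act on functions of the state. The mean update $P=pP^{+}+qP^{-}$ is assumed to have a unique equilibrium distribution $\pi$. For a real or complex function $v$ of the state, put
\[
\|v\|^2=\sum_i\pi_i|v_i|^2,\qquad b(v)=\sum_i\pi_i\,[(P^{+}-P^{-})v]_i\,.
\]
The output of the neuron is the weighted sum of its inputs. For a novel pattern it has mean zero and variance $npq\|w\|^2$. For a pattern learned $t$ steps ago it has mean $npq\,b(P^tw)$. As in the analytical part of Ref.~\cite{bvr}, we therefore set
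\begin{equation}
\mathrm{SNR}(t)=N\,m(t)^2,\qquad N=npq,\qquad m(t)=b(P^tw)/\|w\|\,,
\end{equation}
and call $m$ the memory trace. The information per synapse, for a threshold readout with Gaussian output statistics, is defined by
\begin{equation}
\IS=\frac1n\sum_{t=0}^{\infty}I[\mathrm{SNR}(t)],\qquad
I(y)=1-H_2\!\left(\tfrac12\,\mathrm{erfc}\sqrt{y/8}\right), \label{eq:info}
\end{equation}
where $H_2$ is the binary entropy. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ will denote inequalities and equality up to positive universal factors. The function $I$ is increasing, behaves as $y/(4\pi\ln2)$ near zero and tends to one, so $I(y)\asymp\min(1,y)$.

Our main result is the following. \emph{For all $n\ge1$, $W\ge2$ and $0<p\le\frac12$, the supremum of the information over all learning rules satisfies}
\begin{equation}
\sup\IS\;\asymp\;\min\left\{1,\ \frac{W^{1/2}}{N^{1/4}},\ \frac{W^{3/2}\Lambda^{1/2}}{N^{1/2}},\ \frac{W^{2}}{N^{1/2}}\right\},
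\qquad \Lambda=1+\frac{\ln\max(1,N/W^4)}{\ln(1/p)}\,. \label{eq:main}
\end{equation}
The four terms take over in turn as $N$ grows, with crossovers at $N=W^2$, $N=W^4$ and $N=W^4p^{1-W}$. In particular, for many synapses the optimum is of order $W^2/\sqrt{pqn}$. We first construct rules that attain Eq.~(\ref{eq:main}), and then prove that no rule exceeds it.

We begin with binary synapses, which settle the cases where $N<1$ or $W$ is bounded by a universal constant. Use only the weights $\pm w_{\max}$, and let $\eta=\min(1,N^{-1/2})$. Potentiate with probability $q\eta$ after a high input, and depress with probability $p\eta$ after a low one. Then $m(t)=\eta(1-2pq\eta)^t$. The SNR never exceeds one, so
\begin{equation}
\IS\gtrsim pq\sum_t m(t)^2\ge\tfrac14\min(1,N^{-1/2})\,, \label{eq:binary}
\end{equation}
which is the required order in both cases.

For multi-state synapses we use a counter that counts patterns modulo $k$ and occasionally slips by one step. The timing of the slips depends sensitively on the inputs, so the phase of the counter accumulates a record of them. The parts are familiar: a random walk on a ladder \cite{fusiabbott}, a ring of slow stages that acts as a stochastic clock \cite{barato}, and transitions triggered by runs of inputs \cite{berg}. The gain comes from combining them with the counter.

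Choose integers $g\ge1$ and $1\le K\le D$, and a probability $0<\eta\le p^g/2$. Let $k=k_0g$, where $k_0$ is a large universal integer, and put
\[
h=\frac{D(D+1)}{2\eta},\qquad a=\frac{\sqrt K}{h}<1 .
\]
A state $(j,r,\phi)$ consists of a position $0\le j<D+K$, a counter $0\le r<k$ and a flag $\phi\in\{0,1\}$. The counter advances modulo $k$ at every step, dividing time into blocks. Each block starts with $\phi=1$, and a low input during its first $g$ steps sets $\phi=0$. The position changes only in the last step of a block:
\begin{itemize}
\item On the ladder, $j<D$, it moves up with probability $\phi\,\eta p^{-g}$ and, if $j\ge1$, down with probability $\eta$.
\item On the clock, $j\ge D$, it moves up with probability $a$.
\end{itemize}
Position $D+K$ is one extra state. The synapse stays there for a single step, which is the slip, and then goes to $(0,0,1)$. There are at most $5kD$ states. We assign their weights below.

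Averaged over the flag, both ladder moves have probability $\eta$. Between two slips, each ladder edge is crossed once more upwards than downwards. The mean number of blocks spent at $j<D$ is therefore $(D-j)/\eta$, and these numbers sum to $h$. The mean number of steps between slips is $kH$, where $H=h+K/a+1/k$ lies between $\sqrt Kh$ and $3\sqrt Kh$. Consequently
\begin{equation}
\pi(j,r,1)=\frac{(D-j)\,p^{r}}{\eta kH}\qquad(j<D,\ r<g). \label{eq:pi}
\end{equation}

We now find a slowly decaying eigenfunction of $P$. For small complex $z$ let $\lambda=e^{-2\pi\ii/k}(1+z)^{1/k}$, and define $u_0=1$ and
\begin{equation}
u_{j+1}-u_j=\frac z\eta\sum_{l\le j}u_l\quad(j<D),\qquad
u_{j+1}=\Big(1+\frac za\Big)u_j\quad(D\le j<D+K). \label{eq:u}
\end{equation}
Let $j'$ be the position chosen at the end of the current block. Equation (\ref{eq:u}) says that, from the start of a block at $j$, the mean of $u_{j'}$ is $(1+z)u_j=\lambda^ku_j$. Set
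\[
v(j,r,\phi)=\lambda^{r-k}\,\E[u_{j'}\mid j,r,\phi],
\]
and $v=u_{D+K}$ in the extra state. Then $v(j,0,1)=u_j$, and $Pv=\lambda v$ holds in every state except possibly the extra one. There it requires $\lambda u_{D+K}=1$, which holds if
\begin{equation}
\ln u_D+K\ln(1+z/a)+k^{-1}\ln(1+z)=2\pi\ii/k\,. \label{eq:close}
\end{equation}

We solve this in the disc $|Hz-2\pi\ii/k|\le1/k$. In the disc, $|z|h\le\delta:=8/(k\sqrt K)$ and $|z/a|\le\delta/\sqrt K$. Induction in Eq.~(\ref{eq:u}) gives $|u_j-1|\le\delta(1+2\delta)\le2\delta$ for $j\le D$. Hence
\begin{equation}
u_{j+1}-u_j=\frac z\eta\,(j+1)\,[1+O(\delta)]\quad(j<D),\qquad u_D=1+zh+O(\delta^2), \label{eq:grad}
\end{equation}
with implied constants independent of $k_0$. The left side of Eq.~(\ref{eq:close}) is thus analytic and equal to $Hz+O(\delta^2)$. We fix $k_0$ large enough for the estimates in this paragraph and the next. The error term is then less than $1/k$, and Rouch\'e's theorem gives a solution in the disc. It satisfies $Hz=2\pi\ii/k+O(\delta^2)$, so $|z|\asymp1/(kH)$ and $|\lambda|^k\ge1-O(\delta^2/H)$. It follows that
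\begin{equation}
|\lambda|^t\ge\tfrac12\quad\text{for }0\le t\le T,\qquad T\asymp\frac{kH}{\delta^2}\asymp\frac{g^3K^{3/2}D^2}{\eta}\,. \label{eq:life}
\end{equation}
Also $|v|\le(1+2\delta)e^{8/k}/(1-\delta)\le2$ in every state.

The input matters only in the states listed in Eq.~(\ref{eq:pi}). In such a state a high input leaves the flag a chance $p^{g-r-1}$ of surviving, so $(P^+-P^-)v=\lambda^{r+1-k}\eta\,p^{-r-1}(u_{j+1}-u_j)$. Therefore
\[
b(v)=\frac1{pkH}\sum_{r<g}\lambda^{r+1-k}\sum_{j<D}(D-j)(u_{j+1}-u_j).
\]
Each term of the first sum is $1+O(1/k_0)$. By Eq.~(\ref{eq:grad}), the second sum is $\frac13zh(D+2)[1+O(\delta)]$. This gives
\begin{equation}
|b(v)|\asymp\frac{ghD}{pk^2H^2}\asymp\frac{\eta}{pgDK}\,. \label{eq:amp}
\end{equation}

To realize this eigenfunction with equidistant weights, suppose that $gD\le U:=W/(20k_0)$. The construction then has at most $W/4$ states, and at least $W/4$ weights lie in $[w_{\max}/2,w_{\max}]$. Give each state $i$ one of these weights together with its negative. After every step, draw the sign afresh so that the mean weight in state $i$ is $\frac14w_{\max}\mathrm{Re}(e^{\ii\theta}v_i)$. Unused weights are made transient. Since $\|w\|\le w_{\max}$, the trace is a positive multiple of $\mathrm{Re}[e^{\ii\theta}\lambda^tb(v)]$, with factor at least $\frac14$.

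For each $t\le T$, a third of all angles $\theta$ give $m(t)\ge|b(v)|/16$. Some fixed $\theta$ therefore does so for at least $T/3$ ages. Now take $\eta=pgDK/(2\sqrt N)$. By Eq.~(\ref{eq:amp}), each of these ages has $\mathrm{SNR}\gtrsim1$, so $\IS\gtrsim T/n$. With Eq.~(\ref{eq:life}) we obtain
\begin{equation}
\IS\gtrsim g^2D\sqrt{K/N}\qquad\text{whenever}\quad K\le D,\quad gD\le U,\quad gDK\le p^{g-1}\sqrt N\,. \label{eq:lower}
\end{equation}
The last condition is the requirement $\eta\le p^g/2$.

In view of Eq.~(\ref{eq:binary}) we may assume $U\ge1$ and $N\ge1$. The following choices satisfy the conditions in Eq.~(\ref{eq:lower}).
\begin{enumerate}
\item For $N\le W^2$, take $g=K=1$ and $D=\lfloor\min(U,\sqrt N)\rfloor$. Then $\IS\gtrsim1$.
\item For $W^2\le N\le W^4$, take $g=1$, $D=\lfloor U\rfloor$ and $K=\lfloor\min(U,\sqrt N/W)\rfloor$. Then $\IS\gtrsim W^{1/2}N^{-1/4}$.
\item For $N\ge W^4$, take $g=\lfloor\min(U,(1+\Lambda)/2)\rfloor$ and $D=K=\lfloor U/g\rfloor$. Here $gDK\le W^2\le p^{g-1}\sqrt N$, and $\IS\gtrsim W^{3/2}\sqrt{\min(W,\Lambda)/N}$.
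\end{enumerate}
This proves the lower bound in Eq.~(\ref{eq:main}). Only ages with a positive signal were counted, so the readout need not know the age of a pattern.

Next, we show that no rule does better. We discard transient states, so that $P$ is irreducible on at most $W$ states, and scale the weights to $\|w\|=1$. Let $X_0,X_1,\dots$ be the states of a synapse in equilibrium, the step to $X_t$ being driven by the input $x_t$. A subscript $i$ on $\E$ or $\Prob$ means that $X_0=i$. For a complex function $v$ and a complex number $\zeta$ with $|\zeta|=1$, define
\[
d=\zeta v-Pv,\qquad \epsilon=\|d\|,\qquad \mathcal E(v)=\|v\|^2-\|Pv\|^2,\qquad \Delta_t=v(X_t)-(Pv)(X_{t-1}).
\]
The $\Delta_t$ are martingale differences, and
\begin{equation}
\E|\Delta_t|^2=\mathcal E(v),\qquad \beta:=pq\,b(v)=\E[x_t\Delta_t]\,. \label{eq:beta}
\end{equation}
The Cauchy--Schwarz inequality gives $|\beta|^2\le pq\,\mathcal E(v)$. Since $\sum_t\mathcal E(P^tw)\le1$, we have $\IS\lesssim pq\sum_tm(t)^2\le1$. This is the first term of Eq.~(\ref{eq:main}), and from now on we may assume $N\ge W^2$.

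The other three terms come from the following implication. If $G\ge1$ and $\rho\ge0$, then
\begin{equation}
|\beta|\le G\epsilon+\sqrt{\rho\,pq\,\mathcal E(v)}\ \text{ for all }v,\zeta
\qquad\Longrightarrow\qquad \IS\lesssim G/\sqrt N+\rho\,. \label{eq:reduce}
\end{equation}
To prove it, take integers $1\le T\le T'$. Let $\chi(t)$ rise linearly from $0$ to $1$ on $[0,T]$, equal $1$ on $[T,T']$, fall linearly to $0$ on $[T',2T']$, and vanish elsewhere. Choose
\[
v=\sum_{t\ge0}\chi(t)\zeta^{-t}P^tw,\qquad\text{so that}\qquad d=\sum_{t\ge0}[\chi(t)-\chi(t-1)]\,\zeta^{1-t}P^tw ,
\]
and average over $\zeta$ on the unit circle. By Parseval's identity, the mean of $|\beta|^2$ is $(pq)^2\sum_t\chi(t)^2m(t)^2$, the mean of $\epsilon^2$ is at most $2/T$, and the mean of $\mathcal E(v)$ is at most one. Squaring the hypothesis and letting $T'\to\infty$ gives $(pq)^2\sum_{t\ge T}m(t)^2\le4G^2/T+2\rho\,pq$. Each age below $T$ contributes at most one bit, so
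\[
\IS\lesssim\frac{pqT}{N}+\frac{G^2}{pqT}+\rho .
\]
The choice $T=\lceil G\sqrt N/(pq)\rceil$ proves Eq.~(\ref{eq:reduce}).

Now let $v$ and $\zeta$ be arbitrary. Given $\mu>0$, call state $i$ heavy if $\pi_i>\mu$ and light otherwise. Split the expectation in Eq.~(\ref{eq:beta}) as $\beta=\beta_{\rm H}+\beta_{\rm L}$, according to the type of $X_{t-1}$. For the heavy states we use
\[
\Gamma(v)=\sum_{i,j}\pi_i\pi_j|v_i-v_j| .
\]
This is a weighted form of the pair potential used for regular branching programs in Ref.~\cite{brry}; see Ref.~\cite{bgz} for a related trade-off between states and time. Run two independent copies of the synapse for one step. The mean distance between their values of $v$ is then $\Gamma(v)$. By Jensen's inequality, copies starting at $i\ne j$ contribute at least $|(Pv)_i-(Pv)_j|$, and copies that both start at $i$ contribute at least $\E_i|\Delta_1|$. As $\Gamma(\zeta v)=\Gamma(v)$,
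\[
\sum_i\pi_i^2\,\E_i|\Delta_1|\le\Gamma(\zeta v)-\Gamma(Pv)\le2\epsilon .
\]
The light states have total probability at most $W\mu$, and for them we use Cauchy--Schwarz. Thus
\begin{equation}
|\beta_{\rm H}|\le2\epsilon/\mu,\qquad|\beta_{\rm L}|\le\sqrt{W\mu\,pq\,\mathcal E(v)}\,. \label{eq:heavy}
\end{equation}
With $\mu=W^{-1/2}N^{-1/4}$, Eq.~(\ref{eq:reduce}) gives the second term of Eq.~(\ref{eq:main}).

For the last two terms we must allow for any counter hidden in the rule. By Dirichlet's approximation theorem we can write
\[
\zeta=e^{\ii(2\pi\ell+\alpha)/k},\qquad1\le k\le2W,\qquad\gcd(\ell,k)=1,\qquad|\alpha|\le\pi/W .
\]
This $k$ now plays the role of the period. Consider the martingale
\begin{equation}
Z_t=\sum_{l=1}^t\zeta^{-l}\Delta_l=\zeta^{-t}v(X_t)-v(X_0)+\sum_{l=0}^{t-1}\zeta^{-l-1}d(X_l). \label{eq:Z}
\end{equation}
The central estimate bounds its change over one period:
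\begin{equation}
\pi_i\,\E_i|Z_k|\lesssim\sqrt{kW}\,\epsilon\qquad\text{for every state }i. \label{eq:key}
\end{equation}
We prove it by bounding in turn the detuning $\alpha$, the change of $Z$ up to the first return to $i$, and the effect of repeated returns.

The detuning obeys
\begin{equation}
|\alpha|\,\|v\|\le\tfrac\pi2\,kW\epsilon\,. \label{eq:sector}
\end{equation}
This is a version for approximate eigenfunctions of the bound of Dmitriev and Dynkin \cite{dd}, and like Ref.~\cite{ohga} we use a cycle decomposition. The stationary flow $\pi_i(P^k)_{ij}$ is a positive combination of flows around simple cycles of length at most $W$, loops included. On each cycle the shift is unitary, with roots of unity as eigenvalues. Hence, for $v\ne0$, the number $y=\sum_{ij}\pi_i(P^k)_{ij}\bar v_iv_j/\|v\|^2$ lies in the convex hull of the roots of unity of order at most $W$. None of these has argument in $(0,2\pi/W)$, so $\mathrm{Re}(ye^{-\ii\pi/W})\le\cos(\pi/W)$. Since $P$ is a contraction, $\|P^kv-e^{\ii\alpha}v\|\le k\epsilon$. For $\alpha\ge0$ we conclude that
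\[
\frac{k\epsilon}{\|v\|}\ge|y-e^{\ii\alpha}|\ge\cos\Big(\frac\pi W-\alpha\Big)-\cos\frac\pi W
=2\sin\frac\alpha2\,\sin\Big(\frac\pi W-\frac\alpha2\Big)\ge\frac{2\alpha}{\pi W}\,.
\]
Negative $\alpha$ follows by complex conjugation.

Fix a state $i$, put $A=\pi_i|v_i|$, and let $\tau\ge1$ be the time of first return to $i$. For every function $F$, the cycle formula for Markov chains states that
\begin{equation}
\pi_i\,\E_i\sum_{t<\tau}F(X_t)=\sum_j\pi_jF_j\,. \label{eq:kac}
\end{equation}
Let $\sigma\ge1$ be any stopping time with $X_\sigma=i$, such that the mean number of visits to $i$ at times $0\le t<\sigma$ is at most $R$. Applying Eq.~(\ref{eq:kac}) to each excursion gives $\E_i\sigma<\infty$ and $\pi_i\E_i\sum_{t<\sigma}|d(X_t)|\le R\epsilon$. Optional stopping gives $\E_iZ_\sigma=0$. Equation (\ref{eq:Z}) then yields
\begin{equation}
A\,|\E_i\zeta^\sigma-1|\le R\epsilon,\qquad
A\,\E_i|\zeta^\sigma-1|^2\le2R\epsilon,\qquad
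\pi_i\E_i|Z_\sigma|\le A\,\E_i|\zeta^\sigma-1|+R\epsilon . \label{eq:return}
\end{equation}
The second inequality follows from the first, because $|\zeta^\sigma-1|^2=2\,\mathrm{Re}(1-\zeta^\sigma)$.

We apply this first to $\sigma=\tau$, with $R=1$. Call the return long if $|\alpha|\tau>\pi/2$, and regular if it is not long and $k$ divides $\tau$. A return that is neither has $|\zeta^\tau-1|\ge3/k$. By Eq.~(\ref{eq:return}), its probability times $A$ is at most $2k^2\epsilon/9$.

For long returns, suppose $\alpha\ne0$ and let $F=P|v|-|v|$. This function has mean zero and is at least $-|d|$, so its positive part has mean at most $\epsilon$. On the event $\tau>t$, optional stopping expresses $|v_i|-|v(X_t)|$ as the conditional expectation of $\sum_{t\le l<\tau}F(X_l)$. By Eq.~(\ref{eq:kac}),
\[
A\,\Prob_i(\tau>t)\le\pi_i\,\E_i\big[\,|v(X_t)|;\ \tau>t\,\big]+\epsilon .
\]
Summed over all $t$, the first terms on the right give at most $\|v\|$. Average over the integers $0\le t\le t_0=\pi/(2|\alpha|)$ and use Eq.~(\ref{eq:sector}). This gives $A\,\Prob_i(\tau>t_0)\le\|v\|/t_0+\epsilon\le(kW+1)\epsilon$.

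Altogether $A\,\Prob_i(\text{not regular})\le2kW\epsilon$. By Cauchy--Schwarz and Eq.~(\ref{eq:return}),
\[
A\,\E_i\big[\,|\zeta^\tau-1|;\ \text{not regular}\,\big]\le2\sqrt{kW}\,\epsilon .
\]
For regular returns $\zeta^\tau=e^{\ii\alpha\tau/k}$, so $\mathrm{Im}\,\zeta^\tau$ has a fixed sign and $|\zeta^\tau-1|\le\sqrt2\,|\mathrm{Im}\,\zeta^\tau|$. The first inequality in Eq.~(\ref{eq:return}) bounds $A|\E_i\,\mathrm{Im}\,\zeta^\tau|$ by $\epsilon$. Regular returns therefore contribute at most $\sqrt2(1+2\sqrt{kW})\epsilon$ to $A\,\E_i|\zeta^\tau-1|$. The third inequality now gives
\begin{equation}
\pi_i\,\E_i|Z_\tau|\lesssim\sqrt{kW}\,\epsilon\,. \label{eq:one}
\end{equation}

To pass from one return to one period, let $\sigma$ be the first visit to $i$ at or after time $k$, and let $R=\sum_{t<k}\Prob_i(X_t=i)\le k$. By optional stopping, $\E_i|Z_k|\le\E_i|Z_\sigma|$. Splitting into excursions gives $\E_i|Z_\sigma|\le R\,\E_i|Z_\tau|$, so Eq.~(\ref{eq:one}) proves Eq.~(\ref{eq:key}) when $R<12$.

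If $R\ge12$, the visits are too many to be all in phase. Let $B$ be the set of times $0\le t<k$ with $|\arg\zeta^t|<\pi R/(4k)$. The numbers $\ell t$ are distinct modulo $k$, and $|\alpha t/k|\le2\pi/k$, so $|B|\le R/4+3\le R/2$. Let $\sigma'$ be the first visit to $i$ at a time outside $B$, so that $1\le\sigma'\le\sigma$. Counting visits before time $k$ gives $R\le|B|+R\,\Prob_i(\sigma'<k)$. Thus $\sigma'<k$ with probability at least $\frac12$, and in that case $|\zeta^{\sigma'}-1|\ge R/(2k)$. Equation (\ref{eq:return}) for $\sigma'$ gives $A\le16k^2\epsilon/R$. The same equation for $\sigma$ gives
\[
\pi_i\,\E_i|Z_\sigma|\le\sqrt{2AR\epsilon}+R\epsilon\le7k\epsilon .
\]
Since $k\le2W$, Eq.~(\ref{eq:key}) is proved.

Summing Eq.~(\ref{eq:key}) over the states, we find
\[
|\beta|\le\E|Z_1|\le\E|Z_k|\lesssim W^{3/2}k^{1/2}\epsilon\lesssim W^2\epsilon .
\]
By Eq.~(\ref{eq:reduce}), $\IS\lesssim W^2/\sqrt N$. This is the fourth term of Eq.~(\ref{eq:main}).

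The third term expresses the fact that a long period pays off only through rare input sequences. Define the martingale
\[
S_t=\sum_{l=1}^t\zeta^{l}x_l\,\mathbf 1[X_{l-1}\text{ is light}] .
\]
Orthogonality of martingale differences gives $\E[S_kZ_k]=k\beta_{\rm L}$, $\E|S_k|^2\le k\,pq\,W\mu$ and $\E|Z_k|^2=k\mathcal E(v)$. The Kearns--Saul inequality (Ref.~\cite{ks}; proved in Ref.~\cite{bk}, Theorem 4) states that for real $y$
\[
\E e^{yx}\le\exp\frac{(q-p)y^2}{4\ln(q/p)}\,,
\]
with the limiting value at $p=\frac12$. The right side is at most $\exp[y^2/(4\ln(1/p))]$, because $-\ln q\le2p\ln(1/p)$. Chernoff's bound for the real and imaginary parts then shows the following. Conditionally on the past at any stopping time up to $k$, the remaining change of $S$ until time $k$ exceeds $y>0$ in modulus with probability at most $4p^{y^2/(2k)}$.

We stop when $|S_t|$ first reaches $\sqrt k$. By Doob's inequality this happens by time $k$ with probability at most $\E|S_k|^2/k$, and at that moment $|S_t|\le2\sqrt k$. With $Y=2\sqrt k+\sqrt{2k\Lambda}$ it follows that
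\[
\E(|S_k|-Y)_+^2\le\frac{\E|S_k|^2}{k}\int_0^\infty8y\,p^{\Lambda+y^2/(2k)}\,dy\le12\,p^\Lambda\,\E|S_k|^2 .
\]
Now use $|S_kZ_k|\le Y|Z_k|+(|S_k|-Y)_+|Z_k|$, with Eq.~(\ref{eq:key}) for the first part and Cauchy--Schwarz for the second. The period cancels, and for a universal constant $C$,
\[
|\beta_{\rm L}|\le C\,W^{3/2}\Lambda^{1/2}\epsilon+\sqrt{12\,p^\Lambda W\mu\,pq\,\mathcal E(v)}\,.
\]
Take $\mu=W^{-3/2}$ and add the bound on $\beta_{\rm H}$ from Eq.~(\ref{eq:heavy}). We have $p^\Lambda\le\min(1,W^4/N)\le W^2/\sqrt N$. Hence Eq.~(\ref{eq:reduce}) applies with $G\asymp W^{3/2}\Lambda^{1/2}$ and $\rho=12W^{3/2}/\sqrt N$. This gives the third term and completes the proof of Eq.~(\ref{eq:main}).

The upper bound made no use of the values of the weights, so optimizing them cannot change the order of the capacity. Equation (\ref{eq:main}) also holds if the noise is the average of the output variances for learned and novel patterns, as in the numerical work of Ref.~\cite{bvr}. This change at most doubles the SNR. In the other direction, both variances are at most $npq\,w_{\max}^2$, which is all that the lower bounds need.

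Finally, we ask what can be achieved without oscillations. Let $\IS^{+}$ be the supremum of $\IS$ over rules with $m(t)\ge0$ for all $t$, and let $\kappa=\sup_{y>0}I(y^2)/y\approx0.217$. Our second result is that \emph{for every $p$,}
\begin{equation}
\IS^{+}\le\kappa\,\frac{W-1}{2\sqrt N}\quad\text{for all }n,W,
\qquad\text{and}\qquad
\lim_{W\to\infty}\ \liminf_{n\to\infty}\ \frac{2\sqrt N\,\IS^{+}}{W-1}=\kappa\,. \label{eq:plus}
\end{equation}
Equation (\ref{eq:old}) was derived with $I$ replaced by a unit step at $\mathrm{SNR}=s$. The proof below also applies to that function, for which $\kappa=1/\sqrt s$. Compared on equal terms, non-negative traces thus beat Eq.~(\ref{eq:old}) by a factor that tends to $e$.

The upper bound in Eq.~(\ref{eq:plus}) rests on the area bound of Ref.~\cite{lg}. We derive it for general weights by the spanning tree argument used for static sensitivities \cite{owen}. Vary $p$ with $P^\pm$ held fixed, and denote the derivative by a dot. Then $\dot\pi(1-P)=\pi(P^+-P^-)$, so $\sum_{t<T}b(P^tw)=\dot\pi\cdot(w-P^Tw)$. The Ces\`aro limit of $P^Tw$ is a constant function. For a non-negative trace it follows that
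\begin{equation}
\sum_{t\ge0}b(P^tw)=\dot\pi\cdot w\,. \label{eq:area}
\end{equation}
By the Markov chain tree theorem, $\pi_i$ is proportional to the sum, over spanning trees directed towards $i$, of the products of their transition probabilities. This sum is a homogeneous polynomial in $p,q$ of degree at most $W-1$, with non-negative coefficients. Its logarithmic derivative therefore lies in $[-(W-1)/q,(W-1)/p]$. The right side of Eq.~(\ref{eq:area}) is the covariance of $w$ with this derivative under $\pi$, so $\sum_tm(t)\le(W-1)/(2pq)$. Since $I(Nm^2)\le\kappa\sqrt N\,m$, the upper bound follows.

To approach it, a trace must have nearly maximal area and be nearly rectangular. We let the synapse sample a ladder with sticky ends, of the kind used in Refs.~\cite{hc,bvr}, and then hold the outcome for an almost fixed time. Let $K=\lfloor\sqrt W\rfloor$ and $D=W-2K$. The middle $D$ weights, in increasing order, form the ladder. At rung $j$, a high input moves the synapse up with probability $qc_j$, and a low input moves it down with probability $pc_j$. Here $c_j=f$ at the two ends and $c_j=1$ elsewhere, and moves off the ladder are suppressed. Call these updates $L^\pm$, and put $L=pL^++qL^-$.

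After each ladder update the synapse leaves with probability $\gamma$. It enters an upper or a lower delay line according to the sign $\varsigma$ of its weight, a zero weight being decided by a fair coin. The lines consist of the $K$ largest and the $K$ smallest weights, in mirror order. Along them the synapse advances with probability $a$ per step, whatever the input. From the end of either line it returns to the uniform distribution $\nu$ on the ladder.

The mean dynamics is symmetric under reflection, so the expected weight is zero at all times after a return. Let $\psi(l)\ge0$ be the expected weight $l$ steps after entering the upper line, counted as zero once the line has been left. On the ladder $\pi=J\tilde\nu/\gamma$, where $J=(1/\gamma+K/a)^{-1}$ and $\tilde\nu=\gamma\sum_{r\ge0}(1-\gamma)^r\nu L^r$. Conditioning on the time of exit from the ladder gives
\begin{equation}
b(P^tw)=\frac J\gamma(1-\gamma)^{t+1}\tilde\nu(L^+-L^-)L^tw+J\sum_{l=0}^t\xi(l)\,\psi(t-l),
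\qquad \xi(l)=(1-\gamma)^l\,\tilde\nu(L^+-L^-)L^l\varsigma . \label{eq:hold}
\end{equation}
The up and down probabilities of $L$ are at most $\frac14$, so $L$ preserves non-decreasing functions. Moreover, $L^+-L^-$ maps such functions to non-negative ones. Every term in Eq.~(\ref{eq:hold}) is therefore non-negative, as required.

The sum $\mathcal A=\sum_l\xi(l)$ does not depend on $a$. Since $L$ is irreducible and aperiodic, as $\gamma\to0$ it tends to the area (\ref{eq:area}) of the ladder alone, with weights $\varsigma$. At input probability $p'=1-q'$, the equilibrium of the ladder is proportional to $c_j^{-1}[p'q/(q'p)]^j$. That area is thus $\mathrm{Cov}(j,\varsigma)/(pq)$, which tends to $(D-1)/(2pq)$ as $f\to0$.

Fix $y>0$ and $0<\delta<\frac12$. Take $W$ so large that $(1-K/w_{\max})[1-1/(K\delta^2)]>1-\delta$, and choose $f$ and $\gamma$ with $\mathcal A\ge(1-\delta)(D-1)/(2pq)$. Set $a=Ky/(\mathcal A\sqrt N)$ and let $n\to\infty$, so that $J\sim a/K$. The time spent in a line has mean $K/a$ and variance at most $K/a^2$. By Chebyshev's inequality,
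\[
\psi(l)\ge(w_{\max}-K)[1-1/(K\delta^2)]\qquad\text{for }l\le(1-\delta)K/a .
\]
For large $n$, Eq.~(\ref{eq:hold}) then gives $\sqrt N\,m(t)\ge(1-\delta)y$ at all ages between $\delta K/a$ and $(1-\delta)K/a$. As $K/(an)=pq\mathcal A/(y\sqrt N)$,
\[
\liminf_{n\to\infty}\sqrt N\,\IS\ge(1-2\delta)(1-\delta)\,\frac{D-1}{2}\,\frac{I[(1-\delta)^2y^2]}{y}\,.
\]
Taking the supremum over $y$, and letting $W\to\infty$ and then $\delta\to0$, proves Eq.~(\ref{eq:plus}).

In summary, the optimal information per synapse, as defined by Eq.~(\ref{eq:info}), passes through four regimes as $N=npq$ grows: 1) it is of order one up to $N=W^2$, 2) it falls only as $N^{-1/4}$ up to $N=W^4$, 3) it then follows $W^{3/2}/\sqrt N$, enhanced by the square root of a logarithm, and 4) it ends at $W^2/\sqrt N$. The linear law is therefore exceeded by an unbounded factor whenever both $W$ and $N/W^2$ grow. Any such gain requires a trace that changes sign, and the full quadratic gain requires a number of synapses exponential in $W$. We have not determined the constants in Eq.~(\ref{eq:main}), and our construction is not economical at small $W$. Band diagonal rules may thus remain optimal when there are only a few states.

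\end{document}
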